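# A Short Proof of Asymptotic Normality for the Least-square Estimator of a Homogeneous Causal Treatment Effect

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Xu, Bakoyannis, Wu and Huang (2023) estimate the effect of a binary treatment by regressing outcome residuals on treatment residuals. They prove that the estimator is $\sqrt n$-consistent and asymptotically normal under homogeneity, weak ignorability, consistency, and six conditions on the first-stage estimators. We give a short proof of their theorem, with the same hypotheses and the same limiting variance. One conditional covariance identity identifies the effect and gives the exact population error of both the numerator and the denominator. The rest requires only the Cauchy–Schwarz inequality, the law of large numbers, the scalar central limit theorem and Slutsky's theorem. We also show by example that none of the six conditions can be deleted.

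**KEYWORDS**

asymptotic normality; causal inference; conditional covariance; partially linear model; propensity score

## 1. Introduction

When a treatment effect does not vary with the covariates and confounding is fully measured, the regression of the outcome on treatment and covariates is partially linear. Robinson (1988) estimated the slope of such a model by regressing one nonparametric residual on another, and Hahn (1998) connected this method with average treatment effects. Zhang et al. (2023, Theorem 3.1) established its asymptotic normality for any first-stage estimators that satisfy five empirical process conditions and a rate condition. Their proof splits the numerator into seven terms and the denominator into five. It removes ten remainders, expands a reciprocal, and applies a bivariate central limit theorem.

Two other routes to results of this kind are well known. The first combines stochastic equicontinuity with orthogonality of an estimating equation (Andrews, 1994). A close version is Theorem 1 of Chen, Syrgkanis and Austern (2022). Applying it means checking two functional derivatives and a Lipschitz bound on the Jacobian. As stated, it also needs both first-stage errors to be $o_P(n^{-1/4})$, which is slightly more than Zhang et al. assume.

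The second route, which is the simplest known to us, compares the estimator with an oracle that uses the true regression functions. It multiplies out the residuals and bounds the cross terms one at a time. This method goes back to Robinson (1988). Cross-fitted versions appear in Chernozhukov et al. (2018) and Wager (2024), and Shah and Peters (2020) use it for the numerator.

We keep the oracle comparison but do not analyze any cross term on its own. Subtracting a function of the covariates leaves a conditional covariance unchanged. This observation, applied to the numerator and denominator together, does all the population calculations in one step.

The ingredients are known. The identity we use is the exact second-order expansion of the expected conditional covariance (see Kennedy, 2022, Example 4). Our last step is the classical linearization of a ratio estimator (Cochran, 1977, Chapter 6). The contribution is to arrange them into a shorter complete proof.

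Section 2 describes the model and the estimator. Section 3 states the theorem and a proposition about its conditions, and Section 4 compares the proofs. Both results are proved in the appendix.

## 2. Method

### 2.1. Notation and Causal Assumptions

The data are $n$ independent copies of $O=(A,Y,X)$, where $A\in\{0,1\}$ is the treatment, $Y$ the outcome and $X$ the covariate vector. The potential outcomes $Y(0)$ and $Y(1)$ have finite means. The causal assumptions are those of Zhang et al. (2023):

1. *Consistency:* $Y=Y(A)$.
2. *Weak ignorability:* $E\{Y(j)\mid A=j,X\}=E\{Y(j)\mid X\}$ for $j=0,1$.
3. *Homogeneity:* $Y(1)-Y(0)=\tau+\epsilon$, where $\epsilon$ has mean zero and is independent of $X$.

The mean score is $m(X)=E(Y\mid X)$ and the propensity score is $\pi(X)=E(A\mid X)$. We suppress the argument $X$ and write

$$R=Y-m,\qquad V=A-\pi,\qquad v=EV^2=E\{\operatorname{var}(A\mid X)\}.$$

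### 2.2. Motivation

The three assumptions give

$$E(Y\mid A=j,X)=E\{Y(j)\mid X\}=E\{Y(0)\mid X\}+j\tau .$$

Given $X$, the regression of $Y$ on $A$ is thus a line of slope $\tau$, and so

$$\operatorname{cov}(Y,A\mid X)=\tau\operatorname{var}(A\mid X).\tag{1}$$

The covariance exists because $Y$ is integrable and $A$ is bounded. Equation (1) suggests estimating $\tau$ by a residual covariance divided by a residual variance.

### 2.3. Two-Stage Estimation

Stage 1 produces estimates $\hat m$ and $\hat\pi$, which may depend on the whole sample. Their errors are $\Delta_m=\hat m-m$ and $\Delta_\pi=\hat\pi-\pi$. With $\mathbb P_n$ denoting the sample average, Stage 2 computes

$$\hat\tau^{mf}=\frac{\mathbb P_n\{(Y-\hat m)(A-\hat\pi)\}}{\hat v},\qquad \hat v=\mathbb P_n(A-\hat\pi)^2 .$$

Any value may be assigned when $\hat v=0$. Put

$$\hat W=\begin{pmatrix}(Y-\hat m)(A-\hat\pi)\\ (A-\hat\pi)^2\end{pmatrix},\qquad W=\begin{pmatrix}RV\\ V^2\end{pmatrix}.$$

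Then $\hat\tau^{mf}$ is the ratio of the two entries of $\mathbb P_n\hat W$, and $W$ is the value of $\hat W$ at the true scores.

## 3. Asymptotic Properties

Let $P$ denote integration over a new observation, with $\hat m$ and $\hat\pi$ held fixed. As in the original theorem, the quantities in the statement are taken to be well defined: $v>0$, $\mathbf\Sigma$ is finite, and the integrands in C1–C5 are $P$-integrable.

**Theorem 3.1** (Zhang et al., 2023). *Assume consistency, weak ignorability and homogeneity, and let the first-stage estimators satisfy*

*C1.* $\sqrt n(\mathbb P_n-P)(R\Delta_\pi)=o_P(1)$,

*C2.* $\sqrt n(\mathbb P_n-P)(V\Delta_m)=o_P(1)$,

*C3.* $\sqrt n(\mathbb P_n-P)(\Delta_m\Delta_\pi)=o_P(1)$,

*C4.* $\sqrt n(\mathbb P_n-P)(V\Delta_\pi)=o_P(1)$,

*C5.* $\sqrt n(\mathbb P_n-P)(\Delta_\pi^2)=o_P(1)$,

*C6.* $\|\Delta_m\|_{L_2(P)}=O_P(n^{-1/4})$ *and* $\|\Delta_\pi\|_{L_2(P)}=o_P(n^{-1/4})$.

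*Then*

$$\sqrt n(\hat\tau^{mf}-\tau)\to_d N(0,H\mathbf\Sigma H^\top),$$

*where*

$$H=\left(\frac1v,\ \frac{-E(RV)}{v^2}\right)\qquad\text{and}\qquad \mathbf\Sigma=\operatorname{Cov}(W).$$

**Remark 1:** Conditions C1–C6 are hypotheses of the theorem. Zhang et al. separately discuss their validity for regression splines, using their Lemma 6.1. We neither use nor reprove that discussion.

Our proof invokes each condition once. The next result, which the proof does not need, shows that no proof can omit one of them.

**Proposition 3.2.** *There is a model satisfying the three causal assumptions, with $v>0$ and $\mathbf\Sigma$ finite, that has the following property. For each of C1–C6, there are first-stage estimators that satisfy the other five conditions and for which $\sqrt n(\hat\tau^{mf}-\tau)$ has a normal limit with nonzero mean.*

## 4. Final Remarks

Under C1–C6, both the original proof and the term-by-term oracle comparison make four separate population calculations. They show that $\tau=P(RV)/v$, and that each of $P(R\Delta_\pi)$, $P(V\Delta_m)$ and $P(V\Delta_\pi)$ is zero. They then work through the remainders individually.

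Here identity (2) replaces all four calculations, and C1–C5 enter together in a single passage from $\mathbb P_n$ to $P$. The denominator needs no expansion of its own. There is also no variance to compute, because the central limit theorem is applied directly to the scalar $HW$. Compared with the original proof, this removes the twelve-term decomposition, the expansion of the reciprocal and the bivariate limit. Compared with the oracle argument, which is already elementary, the saving is smaller and consists of these merged steps.

The causal assumptions enter only through the expectation of (1). If they are dropped, while $Y$ remains integrable and the other hypotheses are kept, the same proof applies with $\tau$ replaced by $E\{\operatorname{cov}(Y,A\mid X)\}/v$. Inference for this estimand is known; see Vansteelandt and Dukes (2022).

## Appendix

### Proof of Theorem 3.1

Hold $\hat m$ and $\hat\pi$ fixed. Given $X$, the residuals $Y-\hat m$ and $A-\hat\pi$ have means $-\Delta_m$ and $-\Delta_\pi$, and they differ from $Y$ and $A$ by constants. The mean of a product is the covariance plus the product of the means. Using (1) and averaging over $X$, we get

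$$P\hat W=v\begin{pmatrix}\tau\\ 1\end{pmatrix}+P\begin{pmatrix}\Delta_m\Delta_\pi\\ \Delta_\pi^2\end{pmatrix}.\tag{2}$$

Taking $\Delta_m=\Delta_\pi=0$ shows that the first term on the right is $PW$. The second term is $o_P(n^{-1/2})$ by C6 and the Cauchy–Schwarz inequality. The entries of

$$\hat W-W=\begin{pmatrix}\Delta_m\Delta_\pi-R\Delta_\pi-V\Delta_m\\ \Delta_\pi^2-2V\Delta_\pi\end{pmatrix}\tag{3}$$

are linear combinations of the integrands in C1–C5, so

$$\mathbb P_n(\hat W-W)=P(\hat W-W)+o_P(n^{-1/2})=o_P(n^{-1/2}).\tag{4}$$

In particular, $\hat v\to_p v>0$ by the law of large numbers.

Since $PW=v(\tau,1)^\top$, we have $H=(1,-\tau)/v$. Hence the scalar $HW$ has mean zero and variance $H\mathbf\Sigma H^\top$, and whenever $\hat v>0$,

$$\sqrt n(\hat\tau^{mf}-\tau)=\frac{v}{\hat v}\,\sqrt n\,\mathbb P_n(H\hat W).\tag{5}$$

By (4), the right side is $\{1+o_P(1)\}\{\sqrt n\,\mathbb P_n(HW)+o_P(1)\}$. It converges in distribution to $N(0,H\mathbf\Sigma H^\top)$ by the central limit theorem and Slutsky's theorem. □

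### Proof of Proposition 3.2

Let $X\sim \text{Uniform}(0,1)$, $A\sim\text{Bernoulli}(1/2)$ and $Z\sim N(0,1)$ be independent, and set $Y(j)=j+Z$. The causal assumptions hold, with

$$\tau=1,\qquad m=\pi=\tfrac12,\qquad v=\tfrac14,\qquad R=V+Z,\qquad HW=4VZ .$$

Both $V=A-\tfrac12$ and $Z=Y-A$ are functions of the data.

In cases 1–5 of the table below, let $\Delta_m$ and $\Delta_\pi$ vanish outside the almost surely distinct points $X_1,\dots,X_n$. At $X_i$, give them the listed values, evaluated at $O_i$. This device is adapted from the overfitting example of Chernozhukov et al. (2018, Section 1). In case 6, use the listed values at every point.

| Case $k$ | $\Delta_m$ | $\Delta_\pi$ | $\mu_k$ |
|---|---|---|---|
| 1 | $0$ | $n^{-1/2}Z$ | $-4$ |
| 2 | $4n^{-1/2}V$ | $0$ | $-4$ |
| 3 | $n^{-1/6}$ | $n^{-1/3}$ | $4$ |
| 4 | $0$ | $n^{-1/2}(4V-Z)$ | $8$ |
| 5 | $0$ | $n^{-1/4}$ | $-4$ |
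| 6 | $0$ | $n^{-1/4}$ | $-4$ |

Define

$$(T_1,\dots,T_5)=\sqrt n\,\mathbb P_n\big(R\Delta_\pi,\ V\Delta_m,\ \Delta_m\Delta_\pi,\ V\Delta_\pi,\ \Delta_\pi^2\big).$$

We have $E(RZ)=4E(RV)=4EV^2=1$ and $E(VZ)=0$, while $\mathbb P_nR$ and $\mathbb P_nV$ are $O_P(n^{-1/2})$. With the law of large numbers, these facts show that in case $k\le5$, $T_k\to_p1$ and $T_l\to_p0$ for $l\ne k$. In these cases the errors vanish $P$-almost everywhere. Thus C6 holds, the left sides of C1–C5 are $T_1,\dots,T_5$, and only condition C$k$ fails.

In case 6, the $T_l$ are the same as in case 5. The left sides of C1 and C4 are $O_P(n^{-1/4})$, and those of C2, C3 and C5 are zero. Thus only C6 fails.

In every case, (3) gives $\hat v\to_p v$ and

$$\sqrt n\,\mathbb P_n\{H(\hat W-W)\}=4(-T_1-T_2+T_3+2T_4-T_5)\to_p\mu_k .$$

Identity (5) does not depend on C1–C6. It therefore yields $\sqrt n(\hat\tau^{mf}-\tau)\to_d N(\mu_k,4)$, with $\mu_k\neq0$. □
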